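\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{arch}{Architecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pd}{\mathbb{P}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hy}{\hat y}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Cov}{Cov}

\title{Global Optimality of Message-Passing Architectures\\ for Sparse Graphs with Many Classes}
\author{Claude}
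\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider node classification in the sparse contextual stochastic block model with $C$ classes, arbitrary connectivity and arbitrary feature distributions. Baranwal, Fountoulakis and Jagannath compared message passing with other local classifiers on this model. We compare it with all classifiers, including those that read the whole graph in unlimited time. We prove that if some local classifier has error below a threshold on every class, then message passing attains the limiting Bayes risk exactly, at an exponential rate in its depth. The threshold does not depend on the degrees. It is of order $(C\log C)^{-2/3}$ for every model. It is of order $1/\log^2C$ if a fixed fraction of the labels is revealed, if the edge probabilities have bounded ratios, or if the classes are symmetric, and no threshold above order $1/\log C$ is possible in general. Two sharp results follow. To guarantee optimality for all graph and feature parameters, it is necessary and sufficient that the unlabelled fraction be $O(1/\log C)$. For semi-supervised classification with Gaussian features $\cN(\mu e_i,I)$, optimality for all connectivity matrices sets in at $\mu=(1+o(1))\sqrt{2\log C}$.
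\end{abstract}

\section{Introduction}
A message-passing graph neural network (GNN) predicts the label of a node from a neighbourhood of bounded radius. In a large sparse graph this neighbourhood contains a vanishing fraction of the data. It is therefore natural to ask whether an architecture with access to the whole graph could do better.

Baranwal, Fountoulakis and Jagannath \cite{BFJ} studied the optimality of message passing on the sparse contextual stochastic block model (CSBM), with any number of classes and arbitrary features. Their main theorem concerns optimality among classifiers of a fixed radius. For two classes they also treat radii that are a small multiple of $\log n$, and they ask about radii up to the diameter. In this work we remove the restriction on the radius in their general multi-class model. Some hypothesis is necessary, since with many classes a global classifier can be far more accurate than every local one. We show that it is enough for one local classifier, such as a multi-layer perceptron (MLP) that ignores the graph, to be sufficiently accurate on each class. The gap between local and global classification is then zero, although the Bayes risk itself is in general positive.

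\paragraph{Related Work.}
The rule in \cite[Theorem 1]{BFJ} treats the labels in a neighbourhood as independent given the label of the root. As Baranwal \cite[Remark 3.8]{B26} observes, this is not exact beyond radius one, and the optimal rule given the neighbourhood is belief propagation. We therefore work with belief propagation, whose limiting error is at most that of the rule in \cite{BFJ}.

For two symmetric classes, global optimality of local algorithms was conjectured in \cite{KMS,MX}. It was proved in various regimes in \cite{MX,ACGP}, building on \cite{MNS}, and for all parameters and all informative symmetric features by Yu and Polyanskiy \cite{YP}. Chin and Sly \cite{CS} study optimal recovery in general block models without features when the graph signal is sufficiently large.

The closest work to ours is that of Gu and Polyanskiy \cite{GP}. They treat $C$ classes when the graph and the features are invariant under all permutations of the classes. With mean degree $d$ and edge correlation $\lambda$, they prove optimality when $d\lambda^2<C^{-2}$ or $d\lambda^2>1+O(\max\{\lambda,1/C\}\log C)$. For $d\lambda^2>1$ they also give a criterion in which the Bhattacharyya coefficient of the features must offset a factor that they bound by $C^{5/2}$ \cite[Theorem 15]{GP}. We require neither symmetry nor any assumption on the strength of the graph signal, and in their symmetric setting our requirement on the features is logarithmic rather than polynomial in $C$. Zhang, Moore and Zdeborov\'a \cite{ZMZ} predicted with the cavity method that the discontinuous transition of belief propagation disappears at a critical fraction of revealed labels. We determine, in the worst case over models, the order of the unlabelled fraction at which the gap to global classification disappears.

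\paragraph{Our Contributions.}
\begin{enumerate}
\item We prove that message passing is asymptotically Bayes optimal among all classifiers once the classwise error of some local classifier is below a threshold that does not depend on the degrees. After an initial number of layers, $\ell$ further layers leave an excess error of at most $C2^{-\ell}$ (Theorem~\ref{thm:main}).
\item We show that an unlabelled fraction of order $1/\log C$ is the threshold for optimality on all models (Theorem~\ref{thm:labels}).
\item We find the corresponding threshold for Gaussian features, including its leading constant (Theorem~\ref{thm:gauss}).
\end{enumerate}

\section{Architecture}
The input is a graph, a feature $X_v$ at each node $v$, and possibly the labels $y_v\in[C]$ of some of the nodes. The parameters are non-negative functions $\rho_1,\dots,\rho_C$ of the features and a symmetric non-negative $C\times C$ matrix $K$, with row sums $\Delta_i=\sum_jK_{ij}$. Let $N(v)$ be the set of neighbours of $v$.

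\begin{arch}\label{arch}
Put $H_{v,i}=\rho_i(X_v)$ if $v$ is unlabelled and $H_{v,i}=\one\{y_v=i\}$ otherwise. For each directed edge $v\to w$, define
\[
M^{(0)}_{v\to w,i}=H_{v,i},\qquad
M^{(t)}_{v\to w,i}=H_{v,i}\,e^{-\Delta_i}\prod_{x\in N(v)\setminus\{w\}}\bigl(KM^{(t-1)}_{x\to v}\bigr)_i .
\]
The predictions are $h_0(u)=\argmax_iH_{u,i}$ and, for $\ell\ge1$,
\[
h_\ell(u)=\argmax_{i\in[C]}\ H_{u,i}\,e^{-\Delta_i}\prod_{v\in N(u)}\bigl(KM^{(\ell-1)}_{v\to u}\bigr)_i .
\]
\end{arch}

This is standard belief propagation. In logarithmic coordinates, each layer adds up a fixed non-linear function of the incoming messages. The factor $e^{-\Delta_i}$ accounts for the edges that are absent.

\section{Theoretical Analysis and Discussion}
We first define the notion of optimality and the data model. We then state the main theorem and examine its sharpness by comparing local and global classifiers.

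\subsection{Asymptotic Bayes Optimality}
Consider a sequence of random decorated graphs on $n$ nodes, each rooted at a uniform node $u$, that has a local weak limit. An \emph{$\ell$-local classifier} is a possibly randomized function of the ball of radius $\ell$ around $u$, including its edges, features and revealed labels. This class contains the $\ell$-local classifiers of \cite{BFJ}. Let $\cE(h)$ be the probability that a local classifier $h$ misclassifies the root of the limit. Let $\cE_n^*$ be the smallest probability of misclassifying $u$ in the graph on $n$ nodes, over all functions of $u$ and the entire data set.

\begin{definition}[Global optimality]
Message passing is \emph{globally optimal} if $\lim_{n\to\infty}\cE_n^*$ exists and equals $\lim_{\ell\to\infty}\cE(h_\ell)$.
\end{definition}

Our hypothesis counts both the false negatives and the false positives of each class.

\begin{definition}[Classwise error]
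The \emph{classwise error} of a local classifier $h$ is
\[
\max_{k\in[C]}\Bigl\{\Prob(h\ne k\mid y_u=k)+\sum_{j\ne k}\Prob(h=k\mid y_u=j)\Bigr\},
\]
computed in the local weak limit, conditionally on the root being unlabelled.
\end{definition}

\subsection{Data Model}
Fix $C\ge2$, a symmetric non-negative matrix $B=(b_{ij})$, distributions $\Pd_1,\dots,\Pd_C$ with densities $\rho_i$ with respect to a common measure, and $p\in[0,1)$. The labels $y_1,\dots,y_n$ are independent and uniform on $[C]$. Given the labels, and independently, each pair $\{v,w\}$ is an edge with probability $b_{y_vy_w}/n$, each node has a feature $X_v\sim\Pd_{y_v}$, and each label is revealed with probability $p$.

The case $p=0$ is the model of \cite{BFJ}. The semi-supervised case $p>0$ is also an instance of that model, because a revealed label can be regarded as part of the feature. We keep $p$ separate in order to track its effect.

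We run Architecture~\ref{arch} with the true densities and $K=B/C$. We call the model \emph{transitive} if a transitive group of permutations $\sigma$ of $[C]$ preserves it. This means that $b_{\sigma i,\sigma j}=b_{ij}$, and that a bimeasurable bijection of the feature space carries each $\Pd_i$ to $\Pd_{\sigma i}$.

\subsection{Optimal Classifier}

\begin{theorem}[Globally optimal message passing]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Suppose that for some $m\ge0$ and $\eps>0$ there is an $m$-local classifier with classwise error at most $\eps$, and that at least one of the following holds:
\begin{enumerate}
\item $\eps\le c\,(C\log C)^{-2/3}$;
\item $p>0$ and $(1-p)\sqrt\eps\,\log(C/p)\le c\,p$;
\item $0<\max b_{ij}\le R\min b_{ij}$ and $R\sqrt\eps\,\log(CR)\le c$;
\item the model is transitive and $\eps\le c/\log^2C$.
\end{enumerate}
Then message passing is globally optimal. Moreover, there is a finite $m_0$ such that for all $\ell\ge1$,
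\[
\cE(h_{m_0+\ell})-C2^{-\ell}\ \le\ \lim_{n\to\infty}\cE_n^*\ \le\ \cE(h_{m_0+\ell}).
\]
In cases 2 and 3 one can take $m_0=m+1$.
\end{theorem}

Let us discuss what the theorem says. The classifier in the hypothesis only serves as a witness, and it need not be close to optimal. With $m=0$ the hypothesis concerns the features alone, and cases 1 and 2 then hold for every matrix $B$ at once. The degrees may be unequal or arbitrarily large, the graph may be homophilous or heterophilous, and the graph signal may lie on either side of the Kesten--Stigum threshold.

The theorem also settles the question of large radii under its hypotheses. For any sequence $\ell_n\to\infty$, the error of the best $\ell_n$-local classifier on the finite graph is at least $\cE_n^*$, and is at most $\cE(h_\ell)+o(1)$ for each fixed $\ell$. It therefore converges to $\lim_\ell\cE(h_\ell)$, even if $\ell_n$ exceeds the diameter.

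The accuracy of the witness may come from the features or from the graph. To measure the graph signal, define
\begin{equation}\label{eq:D}
D_{ij}=\sum_{k\in[C]}\bigl(\sqrt{K_{ik}}-\sqrt{K_{jk}}\bigr)^2 .
\end{equation}

\begin{corollary}[Strong features or strong graph]\label{cor}
There is an absolute constant $A$ such that message passing is globally optimal in each of the following cases:
\begin{enumerate}
\item $B$ and $p$ are arbitrary, and $\Pd_i=\cN(\mu_i,I)$ with $\|\mu_i-\mu_j\|^2\ge14\log C+A$ for all $i\ne j$;
\item the features are arbitrary, $p>0$, and $D_{ij}\ge Ap^{-1}\log(C/p)$ for all $i\ne j$.
\end{enumerate}
\end{corollary}

\subsection{Comparative Study}
We now show that just outside the range of Theorem~\ref{thm:main}, global classifiers can be much better than local ones. We say that a model \emph{has a large gap} if, on unlabelled nodes and as $n\to\infty$, every local classifier of fixed radius has accuracy at most $0.01$, while some classifier has accuracy at least $0.99$.

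\begin{theorem}[Threshold for revealed labels]\label{thm:labels}
There are absolute constants $c',A>0$ such that:
\begin{enumerate}
\item If $1-p\le c'/\log C$, then message passing is globally optimal for every $B$ and all feature distributions.
\item If $A/\log C\le1-p\le1/2$ and the features are uninformative, then for some $B$ the model has a large gap.
\end{enumerate}
\end{theorem}

In particular, no fixed fraction of labels is enough for all $C$. Take $1-p=A/\log C$ in the example of part 2 and regard the revealed labels as features. This gives a transitive model that is not globally optimal, although a $0$-local classifier has classwise error at most $2A/\log C$. Thus the threshold in case 4 of Theorem~\ref{thm:main} is within one logarithmic factor of the best possible.

For Gaussian features this logarithmic factor does not affect the leading constant.

\begin{theorem}[Threshold for Gaussian features]\label{thm:gauss}
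Fix $\zeta>0$ and $p\in[0,1)$. Let $\Pd_i=\cN(\mu e_i,I_C)$ with $\mu^2=2\zeta\log C$, and let $C$ be sufficiently large in terms of $\zeta$ and $p$.
\begin{enumerate}
\item If $\zeta>1$ and $p>0$, then message passing is globally optimal for every $B$. If $\zeta>1$ and $p=0$, this holds for every $B$ that is invariant under a transitive group of permutations.
\item If $\zeta<1$, then the model has a large gap for some $B$ that is invariant under all permutations.
\end{enumerate}
\end{theorem}

\section{Proofs}
We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. For a non-negative vector $r$ we write $|r|=\sum_kr_k$, and $\circ$ denotes the entrywise product.

\subsection{Preliminary Results}

\begin{fact}[{\cite[Chapter 3]{vdH}}]\label{fact:limit}
For fixed $\ell$, the ball of radius $\ell$ around $u$, together with its labels, converges in total variation to the first $\ell$ generations of the following tree. The root has a uniform label, and a node of class $i$ independently has $\mathrm{Poi}(K_{ij})$ children of each class $j$.
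\end{fact}

Features and revealed labels are attached in the same way on the graph and on the tree, so the convergence includes them. On the tree, Bayes' rule shows by induction that the vector maximized by $h_\ell$ is proportional to the posterior of $y_u$ given the ball of radius $\ell$. Hence $h_\ell$ is the optimal $\ell$-local classifier.

Let $\pi^+_\ell$ be the posterior of $y_u$ on the tree when all labels in generation $\ell$ are revealed as well. By the Markov property, observations below generation $\ell$ do not affect it. The next reduction is standard \cite{MNS,MX,GP}. We include a proof because our degrees may be unequal.

\begin{lemma}\label{lem:genie}
For all $\ell,t\ge1$, we have $1-\E\max_k\pi^+_\ell(k)\le\liminf_n\cE_n^*\le\limsup_n\cE_n^*\le\cE(h_t)$.
\end{lemma}
\begin{proof}
The last inequality follows from Fact~\ref{fact:limit}. For the first, let $U$ be the ball of radius $\ell-1$ and reveal all labels outside $U$. This can only decrease the Bayes risk. The posterior of $y_U$ is then proportional to
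\[
\prod_{v\in U}H_{v,y_v}\prod_{\text{edges }vw}b_{y_vy_w}\prod_{\text{non-edges }vw}(1-b_{y_vy_w}/n),
\]
where the last two products are over pairs that meet $U$. With probability $1-o(1)$, the ball of radius $\ell$ is a tree with at most $n^{1/4}$ nodes and all classes have size $n/C+O(n^{2/3})$. The last product is then $(1+o(1))\prod_{v\in U}e^{-\Delta_{y_v}}$, uniformly in $y_U$. So the posterior of $y_u$ is within $o(1)$ of $\pi_\ell^+$ evaluated on the ball, and Fact~\ref{fact:limit} applies.
\end{proof}

Let $s_k$ be the density of the observed ball of radius $t$ in the tree, given that the root is unlabelled and has class $k$. Define
\[
Z^{(t)}_{jk}=\int\sqrt{s_js_k},\qquad T^{(t)}_{jk}=\int\frac{s_js_k}{|s|}.
\]
The first quantity is the Bhattacharyya coefficient, which can only increase when the observation is processed. The second is the probability that a label drawn from the posterior equals $k$ when the true label is $j$. The matrix $T^{(t)}$ is symmetric and stochastic, and $T^{(t)}_{jk}\le Z^{(t)}_{jk}$.

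If an $m$-local classifier $h$ has classwise error at most $\eps$, then for all $t\ge m$ and all $k$,
\begin{equation}\label{eq:T}
\sum_{j\ne k}T^{(t)}_{jk}=1-T^{(t)}_{kk}\le\eps .
\end{equation}
Indeed, $(1-T^{(t)}_{kk})/C$ is the minimum mean squared error for estimating $\one\{y_u=k\}$, and the estimator $\one\{h=k\}$ has mean squared error at most $\eps/C$.

\subsection{Decay of Influence Along Paths}
The following proposition is the main step.

\begin{proposition}\label{prop}
Let $\eps,a\in(0,1]$ and $M\ge\max\{C,1/\eps,1/a,e^8\}$. Suppose that for some $m_0$ and all $j,k$,
\begin{equation}\label{eq:hyp}
1-T^{(m_0)}_{kk}\le\eps,\qquad Z^{(m_0)}_{jk}\le Me^{-aD_{jk}}.
\end{equation}
Let $\pi$ be the posterior of $y_u$ given the ball of radius $m_0+\ell$ in the tree. Then, with an absolute constant $c_1$,
\[
\E\|\pi_\ell^+-\pi\|_2^2\le C^2\kappa^{\ell+1},\qquad\text{where }\kappa=\frac{c_1(1-p)\sqrt\eps\,\log M}{a}.
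\]
\end{proposition}

We will express the left side as a sum over paths of squared posterior covariances, and follow each path from generation $\ell$ up to the root. An accurate observation at a node need not reduce the covariance, because the message arriving from below may contradict it. We therefore use two potentials. The first gains when the posterior at the node is concentrated on the locally decoded label, and the second gains when it is not. We combine them by the Cauchy--Schwarz inequality, as in Schur's test.

The use of Bhattacharyya-type potentials for this problem is due to \cite{ACGP,GP}. Replacing the square root by a small power, to avoid a union bound over classes, is in the spirit of Gallager \cite{Gal}.

\subsubsection{The Potentials}
Put $\theta=1/\log M\le1/8$, $\beta=a\theta$ and $\Lambda_{jk}=1+\beta D_{jk}$, and write $T,Z$ for $T^{(m_0)},Z^{(m_0)}$. We will use repeatedly that
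\[
M^\theta,\ C^\theta,\ \eps^{-\theta},\ \beta^{-\theta}\lesssim1 .
\]
The triangle inequality for $\sqrt D$ and the hypothesis \eqref{eq:hyp} give
\begin{equation}\label{eq:Lam}
\Lambda_{kl}\le2(\Lambda_{kj}+\Lambda_{jl}),\qquad
\Lambda_{kl}\le2\Lambda_{kj}\Lambda_{jl},\qquad
T_{jk}\le Z_{jk}\le M\Lambda_{jk}^{-1/\theta}.
\end{equation}
For $r\in\R_+^C$ define
\[
[r]^+_k=\Bigl(\sum_lr_l\Lambda_{kl}^{1/\theta}\Bigr)^\theta,\qquad
[r]^-_k=\Bigl(\sum_lr_l/\Lambda_{kl}\Bigr)^\theta .
\]
By \eqref{eq:Lam}, $[r]^\pm_j\le2\Lambda_{jk}[r]^\pm_k$.

A \emph{state} is a pair $(r,f)\in\R_+^C\times\R^C$. Write $f[r]=\inner{r,f}/|r|$, with $f[0]=0$. For $\alpha\in\R_+^C$, the potentials are
\[
F^\pm(r,f)=\inf_{z\in\R}\sum_kr_k^{1-\theta}[r]_k^\pm(f_k-z)^2,\qquad
g_k(r,f;\alpha)=r_k^{1-\theta}\inner{\alpha,r}^\theta\bigl(f_k-f[\alpha\circ r]\bigr)^2 .
\]
For a measure $\nu$ on states, let $\|\nu\|_\pm$ be the least $N$ such that $\int g_k(r,f;\alpha)\,d\nu\le N[\alpha]_k^\pm$ for all $k$ and $\alpha$.

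\subsubsection{Crossing an Edge}
The \emph{edge step} maps $(r,f)$ to $(q,f')$, where $q=Kr$ and $f'_i=f[(Ke_i)\circ r]$. Its cost does not depend on the degrees.

\begin{lemma}\label{lem:edge}
We have $F^-(q,f')\lesssim\beta^{-1}F^+(r,f)$. If $\nu'$ is the image of $\nu$ under the edge step, then $\|\nu'\|_+\lesssim\beta^{-1}\|\nu\|_-$.
\end{lemma}
\begin{proof}
We start with two estimates for a probability vector $\alpha$. Minkowski's inequality gives $(K\alpha)_j\le2(K\alpha)_i+2D_{ij}$. Hence $\sum_j(K\alpha)_j/\Lambda_{ij}\le2C((K\alpha)_i+1/\beta)$, and so
\begin{equation}\label{eq:e1}
[K\alpha]_i^-\lesssim1+(K\alpha)_i^\theta .
\end{equation}
Next, let $x_{ik}(\alpha)=(\sqrt{K_{ik}}-\sqrt{(K\alpha)_i})^2$. By convexity and the symmetry of $K$, we have $\sum_ix_{ik}(\alpha)\le\sum_l\alpha_lD_{kl}$. H\"older's and Jensen's inequalities then give
\begin{equation}\label{eq:e2}
\sum_i\bigl(x_{ik}(\alpha)+x_{ik}(\alpha)^{1-\theta}\bigr)\lesssim1+\sum_l\alpha_lD_{kl}\le\beta^{-1}[\alpha]_k^+ .
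\end{equation}

\emph{First claim.} By homogeneity assume $|r|=1$. Write $\bar f=f[r]$ and $x_{ik}=x_{ik}(r)$. For $q_i>0$,
\[
q_i(f_i'-\bar f)=\sum_k(K_{ik}-q_i)r_k(f_k-\bar f).
\]
Since $\sum_kr_k(\sqrt{K_{ik}}+\sqrt{q_i})^2\le4q_i$, Cauchy--Schwarz gives $q_i(f'_i-\bar f)^2\le4\sum_kr_kx_{ik}(f_k-\bar f)^2$. Also $r_kx_{ik}\le q_i$, so that
\[
(1+q_i^{-\theta})\,r_kx_{ik}\le r_k^{1-\theta}(x_{ik}+x_{ik}^{1-\theta}).
\]
Together with \eqref{eq:e1} and \eqref{eq:e2}, this yields
\begin{equation}\label{eq:centred}
F^-(q,f')\lesssim\beta^{-1}\sum_kr_k^{1-\theta}[r]_k^+(f_k-\bar f)^2 .
\end{equation}

It remains to replace $\bar f$ by an arbitrary $z$. For every $j$, Minkowski's inequality gives $[r]_k^+\le2\Lambda_{kj}+2[r]_j^+$. H\"older's inequality gives $\sum_kr_k^{1-\theta}\Lambda_{kj}\le C^\theta[r]_j^+$ and $\sum_kr_k^{1-\theta}\le C^\theta$. Thus $\sum_kr_k^{1-\theta}[r]_k^+\lesssim[r]_j^+$ for every $j$. Since $(\bar f-z)^2\le\sum_jr_j(f_j-z)^2$, it follows that
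\[
(\bar f-z)^2\sum_kr_k^{1-\theta}[r]_k^+\lesssim\sum_jr_j^{1-\theta}[r]_j^+(f_j-z)^2 .
\]
So the sum in \eqref{eq:centred} is $\lesssim F^+(r,f)$.

\emph{Second claim.} Fix $k$ and, by homogeneity, a probability vector $\alpha$. Put $P=Ke_k$, $Q=K\alpha$, $S_i=\max\{P_i,Q_i\}$ and $x_i=x_{ik}(\alpha)\le S_i$. Then
\[
g_k(q,f';\alpha)=\inner{P,r}^{1-\theta}\inner{Q,r}^\theta d^2,\qquad d=f[P\circ r]-f[Q\circ r].
\]
Suppose that $\inner{P,r}\ge\inner{Q,r}>0$. From the identity $\inner{P,r}d=\sum_i(P_i-Q_i)r_i(f_i-f[Q\circ r])$ and Cauchy--Schwarz we get
\[
\inner{P,r}d^2\le4\sum_ix_ir_i(f_i-f[Q\circ r])^2 .
\]
Since $\inner{P,r}\ge S_ir_i$, we obtain $g_k(q,f';\alpha)\le4\sum_ix_iS_i^{-\theta}g_i(r,f;Q)$, where terms with $S_i=0$ are omitted.

If instead $\inner{Q,r}>\inner{P,r}>0$, then $\inner{P,r}^{1-\theta}\inner{Q,r}^\theta\le\inner{Q,r}^{1-\theta}\inner{P,r}^\theta$, and the same argument applies with $P$ and $Q$ exchanged. If either inner product vanishes, so does $g_k(q,f';\alpha)$. In all cases,
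\[
g_k(q,f';\alpha)\le4\sum_ix_iS_i^{-\theta}\bigl(g_i(r,f;P)+g_i(r,f;Q)\bigr).
\]
By \eqref{eq:e1}, $[P]_i^-+[Q]_i^-\lesssim1+S_i^\theta$. The integral against $\nu$ is therefore $\lesssim\|\nu\|_-\sum_i(x_i+x_i^{1-\theta})$, and \eqref{eq:e2} completes the proof.
\end{proof}

\subsubsection{Crossing a Node}
An \emph{admissible channel} consists of probability densities $s_1(o),\dots,s_C(o)$ and a decoder $\hy(o)\in[C]$ such that $\int_{\hy=k}s_j=T_{jk}$ and $\int\sqrt{s_js_k}\le Z_{jk}$ for all $j,k$. Given $o$, the \emph{node step} maps $(q,f)$ to $(r,f)$ with $r=q\circ s(o)$. We attach to it the weight
\[
w=\eps+\min\{1,\xi\},\qquad \xi=\sum_{j\ne\hy}\Lambda_{j\hy}\,(r_j/r_{\hy})^{1-\theta},
\]
with $\xi=\infty$ if $r_{\hy}=0$. The weight is small when $r$ is concentrated on the decoded label.

\begin{lemma}\label{lem:node}
For every state $(q,f)$, we have $\int w^{-1}F^+(r,f)\,do\lesssim F^-(q,f)$. If $\nu'$ is the image of the measure $w\,d\nu\,do$ under the node step, then $\|\nu'\|_-\lesssim\eps\|\nu\|_+$.
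\end{lemma}
\begin{proof}
We first show that for every event $E$ and all $k$ and $\alpha$,
\begin{equation}\label{eq:mom}
\int_Es_k^{1-\theta}[\alpha\circ s]_k^+\,do\lesssim\Bigl(\int_Es_k\Bigr)^{1-2\theta}[\alpha]_k^- .
\end{equation}
The integrand is at most $s_k^{1-2\theta}J^{2\theta}$, where $J=\sum_l(\alpha_l\Lambda_{kl}^{1/\theta}s_ks_l)^{1/2}$. By \eqref{eq:Lam},
\[
\int J\le M\sum_l(\alpha_l/\Lambda_{kl})^{1/2}\le M\Bigl(C\sum_l\alpha_l/\Lambda_{kl}\Bigr)^{1/2}.
\]
H\"older's inequality now gives \eqref{eq:mom}. For $E=\{\hy\ne k\}$, the first factor on its right side is at most $\eps^{1-2\theta}\lesssim\eps$.

\emph{First claim.} Fix $z$ and let $t_k=r_k^{1-\theta}[r]_k^+(f_k-z)^2$. If $\xi\ge1$, then $w^{-1}F^+(r,f)\le\sum_kt_k$. If $\xi<1$, we centre at $f_{\hy}$ and use $[r]_k^+\le2\Lambda_{k\hy}[r]_{\hy}^+$ to obtain
\[
F^+(r,f)\le2\sum_{k\ne\hy}t_k+2(f_{\hy}-z)^2\sum_{k\ne\hy}r_k^{1-\theta}[r]_k^+\le2\sum_{k\ne\hy}t_k+4\xi t_{\hy}.
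\]
In both cases $w^{-1}F^+(r,f)\le\sum_k(4+2\eps^{-1}\one\{\hy\ne k\})t_k$. Now integrate, apply \eqref{eq:mom} with $\alpha=q$, and minimize over $z$.

\emph{Second claim.} Let $N=\|\nu\|_+$. Since $g_j(r,f;\alpha)=s_j^{1-\theta}g_j(q,f;\alpha\circ s)$, inequality \eqref{eq:mom} gives
\begin{equation}\label{eq:mom2}
\int_E\int g_j(r,f;\alpha)\,d\nu\,do\lesssim N\Bigl(\int_Es_j\Bigr)^{1-2\theta}[\alpha]_j^-
\end{equation}
for all $j$, $\alpha$ and $E$. Fix $k$ and $\alpha$, and use
\[
w\le\eps+\one\{\hy\ne k\}+\min\{1,\xi\}\one\{\hy=k\}.
\]
By \eqref{eq:mom2}, the first two terms contribute $\lesssim\eps N[\alpha]_k^-$ to $\int g_k(\cdot\,;\alpha)\,d\nu'$.

For the third term, assume that $\hy=k$ and $r_k>0$, since otherwise it contributes nothing. For $l\ne k$ we have $\Lambda_{kl}r_l/r_k\le\xi^{1/(1-\theta)}$. Hence
\[
\inner{\alpha,r}^\theta\le[\alpha]_k^-\bigl(\max_l\Lambda_{kl}r_l\bigr)^\theta\le[\alpha]_k^-\,r_k^\theta\max\{1,\xi\}.
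\]
Write $\min\{1,\xi\}=\xi/\max\{1,\xi\}$, expand $\xi$, and insert $f_j$ into the square. This gives
\begin{align*}
\min\{1,\xi\}\,g_k(r,f;\alpha)
&=\sum_{j\ne k}\Lambda_{jk}r_j^{1-\theta}\frac{\inner{\alpha,r}^\theta}{\max\{1,\xi\}}\bigl(f_k-f[\alpha\circ r]\bigr)^2\\
&\le2\sum_{j\ne k}\Lambda_{jk}\bigl(g_j(r,f;\alpha)+[\alpha]_k^-\,g_j(r,f;e_k)\bigr).
\end{align*}
Each term now belongs to a class $j$ for which the event $\hy=k$ is a decoding error. Apply \eqref{eq:mom2} with $E=\{\hy=k\}$, and use $[\alpha]_j^-\le2\Lambda_{jk}[\alpha]_k^-$ and $[e_k]_j^-\le1$. The contribution of the third term is then at most a constant times $N[\alpha]_k^-$ times
\[
\sum_{j\ne k}\Lambda_{jk}^2T_{jk}^{1-2\theta}\le M^{2\theta}\sum_{j\ne k}T_{jk}^{1-4\theta}\le M^{2\theta}C^{4\theta}\eps^{1-4\theta}\lesssim\eps .
\]
Here we used \eqref{eq:Lam} and then H\"older's inequality.
\end{proof}

\subsubsection{Summing over Paths}
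\begin{proof}[Proof of Proposition~\ref{prop}]
We reveal the labels in generation $\ell$ gradually, as in stochastic localization \cite{Eld}. In addition to the ball of radius $m_0+\ell$, observe $Y_v(t)=te_{y_v}+W_v(t)$ at each node $v$ of generation $\ell$, where the $W_v$ are independent standard Brownian motions in $\R^C$. The posterior of $y_u$ is a martingale in $t$ that starts at $\pi$ and converges to $\pi_\ell^+$.

Let $\Cov_t$ denote the posterior covariance at time $t$. By the filtering equation \cite[Chapters 8--9]{LS}, the $k$-th coordinate of this martingale has differential
\[
\sum_{v,j}\Cov_t(\one\{y_u=k\},\one\{y_v=j\})\,d\bar W_{v,j},
\]
where the $\bar W_{v,j}$ are independent standard Brownian motions. By It\^o's isometry,
\begin{equation}\label{eq:ito}
\E\|\pi_\ell^+-\pi\|_2^2=\sum_j\int_0^\infty I_j(t)\,dt,\qquad
I_j(t)=\E\sum_{v}\sum_k\Cov_t(\one\{y_u=k\},\one\{y_v=j\})^2 .
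\end{equation}

Fix $j$ and $t>0$, and consider the path $v=v_0,v_1,\dots,v_\ell=u$. If a node of the path is labelled, the covariance is zero by the Markov property. Otherwise, let $o_i$ consist of the feature of $v_i$ and all observations in the subtrees of those children of $v_i$ that are not on the path. Let $s^{(i)}_k$ be the density of $o_i$ given $y_{v_i}=k$, and let $q_k$ be the density of $\cN(te_k,tI)$.

The Mecke formula \cite[Theorem 4.1]{LP} states that summing over the points of a Poisson process amounts to integrating one added point against the intensity, while the other points keep their original law. We apply it at each generation. The expected sum over unlabelled paths becomes a sum over the labels $z_0,\dots,z_\ell$ of the path and an integral over $(Y,o_0,\dots,o_\ell)$, where $Y=Y_v(t)$, with density
\begin{equation}\label{eq:path}
\frac{(1-p)^{\ell+1}}{C}\;q_{z_0}(Y)\prod_{i=1}^\ell K_{z_iz_{i-1}}\prod_{i=0}^\ell s^{(i)}_{z_i}(o_i).
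\end{equation}
The posterior of the labels on the path is proportional to \eqref{eq:path}. Moreover, each $o_i$ contains a copy of a ball of radius $m_0$ with an unlabelled root. Append an independent random seed to $o_i$, and decode by sampling from the posterior given this copy. This makes each $s^{(i)}$ an admissible channel.

Start from the state $(q(Y),e_j)$ and apply the node steps for $o_0,\dots,o_\ell$, with an edge step between consecutive node steps. Let $(r,f)$ be the final state. By induction, $r_k$ is the sum of \eqref{eq:path}, without its constant prefactor, over the labellings with $z_\ell=k$, and $f_k$ is the posterior probability of $z_0=j$ given $z_\ell=k$. The covariance in \eqref{eq:ito} therefore equals $r_k(f_k-f[r])/|r|$, and
\begin{equation}\label{eq:V}
I_j(t)\le\frac{(1-p)^{\ell+1}}C\int V\,dY\,do_0\cdots do_\ell,\qquad V=\sum_kr_k(f_k-f[r])^2 .
\end{equation}
Note that $V\le F^+(r,f)$ and $V\le\sum_kg_k(r,f;\one)$, where $\one$ is the all-ones vector.

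We next bound the potentials of the initial state. For $k\ne l$,
\[
\int q_k^{1-\theta}q_l^\theta\,dY=e^{-\theta(1-\theta)t}\le e^{-\theta t/2}.
\]
Centring at the value of $e_j$ on a largest coordinate of $q$ gives $F^-(q,e_j)\lesssim\sum_{k\ne l}q_k^{1-\theta}q_l^\theta$. Also $|(e_j)_k-e_j[\alpha\circ q]|\le\sum_{l\ne k}\alpha_lq_l/\inner{\alpha,q}\le1$, which gives $g_k(q,e_j;\alpha)\le|\alpha|^\theta\sum_{l\ne k}q_k^{1-\theta}q_l^\theta$. So the image $\nu_0$ of $dY$ under $Y\mapsto(q(Y),e_j)$ satisfies
\[
\int F^-\,d\nu_0\lesssim C^2e^{-\theta t/2},\qquad\|\nu_0\|_+\le Ce^{-\theta t/2}.
\]

Let $w_*$ be the product of the $\ell+1$ node weights. Apply Lemmas~\ref{lem:node} and~\ref{lem:edge} alternately, and use $\sum_k[\one]_k^-\lesssim C$ at the root. For an absolute constant $c_2$, we obtain
\[
\int\frac V{w_*}\le C^2e^{-\theta t/2}\,c_2^{\ell+1}\beta^{-\ell},\qquad
\int Vw_*\le C^2e^{-\theta t/2}\,(c_2\eps)^{\ell+1}\beta^{-\ell}.
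\]
By Cauchy--Schwarz, $\int V\le C^2e^{-\theta t/2}(c_2\sqrt\eps)^{\ell+1}\beta^{-\ell}$. Substitute this into \eqref{eq:V} and \eqref{eq:ito}. The integral over $t$ contributes $2/\theta\le2/\beta$, which proves the proposition with $c_1=2c_2$.
\end{proof}

\subsection{Bayes Optimal Classifier}
The quantity $D_{jk}$ is defined in terms of the true labels of the neighbours. To verify \eqref{eq:hyp}, we must show that a part of it can be seen without knowing those labels.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the witness only through \eqref{eq:T}, so we may assume $\eps\le1$. In cases 1, 3 and 4 we may also assume $p=0$, by regarding revealed labels as features and letting the witness output them when they are available. In these three cases $\eps\le1/12$ if $c$ is small.

We claim that $Z^{(m_0)}_{ij}\le e^{L-aD_{ij}}$ for some $m_0\ge m$ and all $i,j$, with the following parameters.
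\[
\begin{array}{c|cccc}
\text{case}&1&2&3&4\\\hline
a&1/6&p/2&1/(8R)&1/6\\
L&13C\eps\log(C/\eps)&0&0&13\eps\log(C/\eps)
\end{array}
\]
Recall that two vectors of independent Poisson variables, with means $x$ and $x'$, have Bhattacharyya coefficient $\exp(-\frac12\sum_k(\sqrt{x_k}-\sqrt{x'_k})^2)$.

\emph{Case 2.} A root of class $i$ has $\mathrm{Poi}(pK_{ik})$ labelled children of class $k$. These counts give the claim with $m_0=m+1$.

In the other cases, fix $t\ge m$ and let $T=T^{(t)}$. Decode each child by sampling from its posterior given its own subtree of depth $t$. The number of children decoded as $k$ is $\mathrm{Poi}((KT)_{ik})$, independently over $k$. Hence
\begin{equation}\label{eq:gam}
Z^{(t+1)}_{ij}\le e^{-\gamma_{ij}/2},\qquad\gamma_{ij}=\sum_k\Bigl(\sqrt{(KT)_{ik}}-\sqrt{(KT)_{jk}}\Bigr)^2 .
\end{equation}

\emph{Case 3.} By \eqref{eq:T}, the eigenvalues of $T$ are at least $1-2\eps\ge1/2$. Writing $K_i$ for row $i$ of $K$, we get
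\[
\gamma_{ij}\ge\frac{\|(K_i-K_j)T\|_2^2}{4\max K}\ge\frac{\|K_i-K_j\|_2^2}{16\max K}\ge\frac{D_{ij}}{4R}.
\]
This gives the claim with $m_0=m+1$.

\emph{Cases 1 and 4.} Here misclassified children of a common class can hide those of a rare class. We show that this effect becomes bounded after enough layers. Define
\[
d_i=\sum_{k,l}T_{kl}\bigl(\sqrt{K_{ik}}-\sqrt{K_{il}}\bigr)^2,\qquad
\Theta_t=\sum_id_i=\sum_{k,l}T^{(t)}_{kl}D_{kl},
\]
where the last equality uses the symmetry of $K$. By Minkowski's inequality, $\sum_k(\sqrt{(KT)_{ik}}-\sqrt{K_{ik}})^2\le d_i$. Therefore
\begin{equation}\label{eq:vis}
D_{ij}\le3(\gamma_{ij}+d_i+d_j).
\end{equation}
Let $T'=T^{(t+1)}$. By \eqref{eq:gam}, $\gamma_{ij}\le2\log(1/T'_{ij})$. By \eqref{eq:T} and concavity, $\sum_{j\ne i}T'_{ij}\log(1/T'_{ij})\le\eps\log(C/\eps)$. Multiplying \eqref{eq:vis} by $T'_{ij}$ and summing over $i\ne j$ gives
\[
\Theta_{t+1}\le6C\eps\log(C/\eps)+6\eps\,\Theta_t .
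\]
Since $6\eps\le1/2$, we have $\Theta_t\le13C\eps\log(C/\eps)$ for some $t\ge m$. Always $d_i\le\Theta_t$, and in a transitive model $d_i=\Theta_t/C$. In both cases $d_i\le L$, so \eqref{eq:gam} and \eqref{eq:vis} give the claim with $m_0=t+1$.

We now apply Proposition~\ref{prop} with $M=e^{8+L}C/(a\eps)$. With $\tau=(1-p)\sqrt\eps/a$,
\[
\kappa\lesssim\tau\log(C/a)+\tau\log(1/\eps)+\tau L .
\]
In each case the hypothesis gives $\tau\log(C/a)\lesssim\sqrt c$, and hence $\tau\lesssim\sqrt c$. Since $\log(1/\eps)\le2\log(1/\tau)+2\log(1/a)$, the first two terms tend to zero with $c$, uniformly in all parameters. In case 4 the third term is at most a constant times their sum. In case 1, write $\eps^{3/2}=\delta/(C\log C)$ with $\delta\le c^{3/2}$. Then
\[
\tau L\lesssim C\eps^{3/2}\log(C/\eps)\lesssim\delta\,(1+\log(1/\delta)).
\]
Thus $\kappa\le1/4$ if the absolute constant $c$ is small enough. It follows that
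\[
\cE(h_{m_0+\ell})-\bigl(1-\E\max_k\pi_\ell^+(k)\bigr)\le\E\|\pi_\ell^+-\pi\|_2\le C2^{-\ell}.
\]
By Lemma~\ref{lem:genie}, both $\liminf_n\cE_n^*$ and $\limsup_n\cE_n^*$ satisfy the stated bounds. Letting $\ell\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In part 1, the nearest-mean classifier maps class $i$ to $j\ne i$ with probability at most $e^{-\|\mu_i-\mu_j\|^2/8}$. Its classwise error is at most $2e^{-A/8}C^{-3/4}$, so case 1 of Theorem~\ref{thm:main} applies for large $A$. In part 2, $T^{(1)}_{ij}\le Z^{(1)}_{ij}\le e^{-pD_{ij}/2}$. Sampling from the posterior at radius one thus has classwise error at most $2C(p/C)^{A/2}$, and case 2 applies for large $A$.
\end{proof}

\subsection{Specialization to Revealed Labels and Gaussian Features}
Both negative results use the planted colouring model $K_{ij}=\omega\one\{i\ne j\}$, with features $\cN(\mu e_i,I_C)$ and $\mu\ge0$. Put $\omega'=(1-p)\omega$, and let $\Phi$ be the standard Gaussian distribution function.

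Call a class \emph{available} at an unlabelled node if the node has no labelled neighbour of that class. The true class is always available. On the tree, each other class is available independently with probability $e^{-p\omega}$. Given its feature and its labelled children, an unlabelled root has posterior
\[
\varphi_j\ \propto\ e^{\mu X_{u,j}}\one\{j\text{ is available}\}.
\]

\subsubsection{Local and Global Accuracy}

\begin{lemma}\label{lem:local}
If $\Prob(\varphi_{y_u}>\tau)+\sqrt{e\tau}\le1/\omega'$ for some $\tau>0$, then every local classifier has accuracy at most $1/\omega'$ at an unlabelled root.
\end{lemma}
\begin{proof}
Let $\nu$ be the law of the posterior $\pi$ of an unlabelled root at radius $\ell$, and let $a_\ell=\E\max_k\pi_k$ be the optimal accuracy. Given class $k$, the posterior has law $C\pi_k\,d\nu$.

Now consider a root of class $i$ at radius $\ell+1$. The posteriors of its unlabelled children, each computed from its own subtree, form a Poisson process of intensity $\omega'C(1-\pi_i)\,d\nu$. Given the class, this process is independent of $\varphi$, and together they are sufficient for $y_u$. Let $L_i$ be its likelihood ratio with respect to a reference Poisson process of intensity $\omega'C\,d\nu$. Under the reference law, by symmetry,
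\[
\E L_i^2=\exp\Bigl(\omega'C\int\pi_i^2\,d\nu\Bigr)=\exp\Bigl(\omega'\int\|\pi\|_2^2\,d\nu\Bigr)\le e^{\omega'a_\ell}.
\]
Take the reference process independent of $\varphi$. Bounding a maximum by a Euclidean norm gives
\[
a_{\ell+1}\le\Prob(\varphi_{y_u}>\tau)+\E\max_i\varphi_iL_i\one\{\varphi_i\le\tau\}\le\Prob(\varphi_{y_u}>\tau)+\sqrt{\tau e^{\omega'a_\ell}}.
\]
Also $a_0\le\E\max_i\varphi_i\le\Prob(\varphi_{y_u}>\tau)+\sqrt\tau$. By induction, $a_\ell\le1/\omega'$ for all $\ell$.
\end{proof}

For $t\in[-\infty,\infty)$, the \emph{$t$-list} of an unlabelled node $v$ is the set of available classes $j$ with $X_{v,j}\ge t$. In the limit, each wrong class belongs to it independently with probability $\lambda(t)=e^{-p\omega}\Phi(-t)$. The next lemma is a first-moment argument of the kind used in \cite{BMNN}.

\begin{lemma}\label{lem:global}
Let $\lambda=\lambda(t)<1$ and $\delta=\Phi(t-\mu)$, and suppose that $C\lambda\le e^{\omega'/3}$. Then some classifier has error on unlabelled nodes at most
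\[
\frac{2+2\delta\log(1/\lambda)}{\min\{\omega'/6,\ \log(1/\lambda)\}}+o_n(1).
\]
\end{lemma}
\begin{proof}
Condition on the labels and on the set of unlabelled nodes, and let $N$ be the size of this set. We may assume that each class has $(p+o(1))n/C$ labelled and $(1-p+o(1))n/C$ unlabelled nodes. The classifier outputs any proper colouring $z$ of the unlabelled subgraph that respects the $t$-lists outside an exceptional set of at most $2\delta N$ nodes. The true labelling qualifies with probability $1-o(1)$.

For a candidate $z$, let $\sigma(i)$ be its most frequent value on class $i$. Let $N_1$ count the nodes with $z_v=\sigma(y_v)\ne y_v$, and let $N_2$ count those with $z_v\notin\{y_v,\sigma(y_v)\}$. Then $z$ makes $N_1+N_2$ errors. For given $N_1$ and $N_2$, there are at most $C^C6^NC^{N_2}$ choices of $z$ and the exceptional set. Each choice respects the lists with probability at most $\lambda^{N_1+N_2-2\delta N}e^{o(N)}$.

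Let $n_{ij}$ count the unlabelled nodes with $y_v=i$ and $z_v=j$. The number of pairs with equal values of $z$ and different true labels is
\[
\frac12\Bigl(\sum_j\Bigl(\sum_in_{ij}\Bigr)^2-\sum_{i,j}n_{ij}^2\Bigr)
\ge\frac12\Bigl(\frac{N^2}C-(1+o(1))\frac NC\sum_in_{i\sigma(i)}\Bigr)
\ge\frac{NN_2}{2C}-o(N^2).
\]
Each such pair is an edge with probability $C\omega/n$, independently of the other pairs and of the lists. So $z$ is proper with probability at most $e^{-\omega'N_2/2+o(N)}$. The expected number of qualifying candidates with given $N_1,N_2$ is therefore at most
\[
\exp\bigl(N\log6+2\delta N\log(1/\lambda)-N_1\log(1/\lambda)-N_2\omega'/6+o(N)\bigr).
\]
Since $\log6<2$, a union bound over $N_1$ and $N_2$ proves the lemma.
\end{proof}

\subsubsection{The Thresholds}
For $\zeta\in[0,1)$ and $\mu^2=2\zeta\log C$, we choose
\begin{equation}\label{eq:omega}
\omega=\frac{(1-\zeta)\log C}{p+(1-p)/4},\qquad\text{so that}\qquad C^{1-\zeta}e^{-p\omega}=e^{\omega'/4}.
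\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
A uniform guess has classwise error at most $2$. So part 1 follows from case 2 of Theorem~\ref{thm:main} if $c'$ is small.

For part 2, use \eqref{eq:omega} with $\zeta=\mu=0$, and take $t=-\infty$. Then $\omega'\ge(1-p)\log C\ge A$, $\delta=0$, $C\lambda=e^{\omega'/4}$ and $\log(1/\lambda)=p\omega\ge\omega'$. By Lemma~\ref{lem:global}, some classifier has limiting error at most $12/\omega'$.

On the other hand, $\varphi_{y_u}=1/(1+S)$, where $S$ is binomial with mean $(C-1)\lambda\ge e^{\omega'/4}/2$. Take $\tau=e^{-\omega'/8}$. For large $A$, Chebyshev's inequality gives $\Prob(\varphi_{y_u}>\tau)\le8e^{-\omega'/4}$, and the hypothesis of Lemma~\ref{lem:local} holds. The local accuracy is then at most $1/\omega'$. So the model has a large gap if $A$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
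Let $\zeta>1$ and $t=(\mu+\sqrt{2\log C})/2$. The classifier $\argmax_jX_{u,j}$ errs with probability at most $\Phi(t-\mu)+C\Phi(-t)$, which for large $C$ is at most $C^{-\gamma}$ with $\gamma=\gamma(\zeta)>0$. By symmetry, its classwise error is twice its error probability. Part 1 now follows from cases 2 and 4 of Theorem~\ref{thm:main}.

Let $\zeta<1$, choose $\omega$ by \eqref{eq:omega}, and put $g=(\log C)^{1/4}$. As $C\to\infty$, $\omega'$ is of order $\log C$, and the Gaussian tail estimate gives
\[
C\lambda(\mu\pm g)=e^{\omega'/4+o(\log C)}.
\]
Apply Lemma~\ref{lem:global} with $t=\mu-g$. Here $\delta=\Phi(-g)\to0$ and $\log(1/\lambda)$ is of order $\log C$, so the limiting global error tends to zero as $C\to\infty$.

For local classifiers, let $S$ be the number of wrong classes in the $(\mu+g)$-list of the root. It is binomial with mean $e^{\omega'/4+o(\log C)}$. If $X_{u,y_u}\le\mu+g$, then $\varphi_{y_u}\le1/(1+S)$. With $\tau=e^{-\omega'/8}$, Chebyshev's inequality gives
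\[
\Prob(\varphi_{y_u}>\tau)+\sqrt{e\tau}\le\Phi(-g)+\frac4{\E S}+\sqrt{e\tau}=o(1/\log C).
\]
By Lemma~\ref{lem:local}, the local accuracy is at most $1/\omega'$, which tends to zero.
\end{proof}

\section{Conclusion and Future Work}
We have shown that in the general sparse CSBM, a sufficiently accurate local classifier certifies that message passing attains the Bayes risk over all classifiers. The resulting thresholds are sharp up to a constant factor for revealed labels, and to leading order for Gaussian features. Three questions remain open. (1) For transitive models the best threshold on the classwise error lies between orders $1/\log^2C$ and $1/\log C$, and we do not know its exact order. (2) With no revealed labels and no assumption on $B$, our threshold is polynomial in $1/C$. The loss comes from the bound $d_i\le\Theta_t$, and we do not know whether it is necessary. (3) We have not optimized the constant $c$. For a small number of classes, the exact region of global optimality would require a finer analysis, such as that of \cite{YP} for two symmetric classes.

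\end{document}
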